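\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Jbf}{\mathbf{J}}
\newcommand{\Lbf}{\mathbf{\Lambda}}
\newcommand{\prob}{\mathbf{Prob}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\aikd}{\boldsymbol{\kappa}}
\newcommand{\ent}{\mathsf{Ent}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}

\title{A dichotomy for the openness of tropical conditioning}
\author{Claude}
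\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Conditioning of tropical diagrams of probability spaces is a linear
  Lipschitz projection. We determine when it is open onto its image.
  Under an explicit condition on the shape of the diagram and the
  position of the conditioning space, perturbations of the conditioned
  diagram lift with a linear bound on the distance. In all other cases
  conditioning maps an open dense set onto a meagre subset of its image.
  We also give an entropy minimization problem in four variables whose
  value depends discontinuously on the prescribed conditioned diagram.
\end{abstract}

\maketitle

\section{Introduction}
Matveev and Portegies studied an entropy distance between commutative
diagrams of probability spaces in~\cite{MP-asymptotic}, and
in~\cite{MP-tropical} they assembled the large-scale limits of such
diagrams into a closed convex cone in a Banach space. The points of this
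cone are called tropical diagrams. In~\cite{MP-conditioning} they proved
that a tropical diagram can be conditioned on any of its spaces, and that
this operation is linear and Lipschitz.

The theory is meant as a tool for information optimization. Conditioning
enters its applications~\cite{MP-arrow,MP-entropic} through constraints:
a diagram is modified while a conditioned diagram is held fixed, exactly
or approximately. The Lipschitz property carries an approximation of a
diagram over to the conditioned diagram. In the presence of constraints
one also wants to go back. If $z$ is close to the result of conditioning
$x$, is $z$ the result of conditioning some $y$ close to $x$? In other
words, is conditioning an open map onto its image?

We show that the theorem of~\cite{MP-conditioning} admits this
improvement only for a narrow class of shapes. Let $\iota$ be the
position of the conditioning space. Call two incomparable positions $p$
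and $q$ an \emph{exposed pair} if $p$ is incomparable with $\iota$ and
$q$ is not a descendant of $\iota$. If there is no exposed pair, then $y$
exists and its distance to $x$ obeys a linear bound. If there is one,
then conditioning maps an open dense subset of the tropical cone onto a
meagre subset of its image, and it is not open at any point of that
subset. This is Theorem~\ref{t:main}.

The theorem concerns the cone of all diagrams of a given shape, but the
failure is already seen among triples of random variables. It occurs at
every triple $(A,B,U)$ with a strictly positive joint distribution, such
that $A$ and $B$ are dependent given $U$ and different values of $A$ give
different distributions of $U$ (Corollary~\ref{c:triples}). A fair bit
and two independent noisy copies of it will do. With four variables the
failure can be detected by entropies. In Theorem~\ref{t:jump} we minimize
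a linear combination of entropies over all tropical diagrams with a
prescribed conditioned diagram. The infimum tends to two bits along a
convergent sequence of constraints, and it equals one bit at the limit.

We know of no earlier result on the openness of tropical conditioning.
The closest constructions are arrow contraction and
expansion~\cite{MP-arrow}, which control a conditioned sub-diagram but
are not small perturbations. The link between openness of a linear map on
a convex set and continuity of constrained entropy optimization was
developed, in finite dimension, by Weis~\cite{Weis}. Exact and approximate
constraints are also known to behave differently in the conditional
information inequalities of Kaced and Romashchenko~\cite{KR}. Our
obstruction uses structure of a pair of random variables that its
entropies do not see; for other such structure see~\cite{GK,PP,MR}. The
proofs use the copy construction of Zhang and Yeung~\cite{ZY} and Marton's
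transportation inequality~\cite{Marton}.

Section~\ref{s:prelim} fixes the notation and states the results that we
quote. Our results are stated and proved in Section~\ref{s:lifting}.

\section{Preliminaries}\label{s:prelim}
All random variables take finitely many values, and logarithms are
natural. An \emph{atom} of a random variable $A$ is a value of positive
probability, and $|A|$ is the number of atoms. A variable with one atom
is called \emph{trivial} and is denoted by $\bullet$.

\subsection{Probability spaces and their diagrams}
\subsubsection{Indexing categories}
An \emph{indexing category} $\Gbf$ is a finite partially ordered set in
which any two objects have a least upper bound. We write $i\le j$ when
there is a morphism $j\to i$, and call $i$ a \emph{descendant} of $j$. In
particular every object is its own descendant. The greatest object is
called \emph{initial}. Throughout, $g$ is the number of objects of
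$\Gbf$.

\subsubsection{Diagrams}
We regard a \emph{$\Gbf$-diagram} $\Xcal$ as a family of jointly
distributed random variables $(X_i)_{i\in\Gbf}$ such that $X_i$ is a
function of $X_j$ whenever $i\le j$. For a set of objects $\Ibf$ we write
$X_{\Ibf}$ for the tuple $(X_i)_{i\in\Ibf}$. The tensor product
$\Xcal\otimes\Ycal$ consists of the pairs $(X_i,Y_i)$, with $\Xcal$ and
$\Ycal$ independent, and $\Xcal^n$ is the $n$-th tensor power.

Let $\Lbf_n$ be the set of non-empty subsets of $\{1,\dots,n\}$, ordered
by inclusion. Random variables $X_1,\dots,X_n$ and their joints form a
$\Lbf_n$-diagram $\langle X_1,\dots,X_n\rangle$. These are the
\emph{minimal} $\Lbf_n$-diagrams.

\subsubsection{Entropy distance}
For jointly distributed random variables put
\[
  d(A,B|C):=H(A|B,C)+H(B|A,C),\qquad d(A,B):=d(A,B|\bullet).
\]
This expression satisfies the triangle inequality in $A$ and $B$, and it
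is subadditive on tuples. We will replace variables by nearby ones with
the help of the following consequence of the chain rule:
\begin{equation}\label{eq:replace}
  H(F|G)\le H(F'|G')+H(F|F',G)+H(G'|G).
\end{equation}
The \emph{intrinsic entropy distance} of~\cite{MP-asymptotic} is the
pseudo-distance
\[
  \ikd(\Xcal,\Ycal):=\min\sum_{i\in\Gbf}d(X_i,Y_i),
\]
where the minimum is over all couplings of $\Xcal$ and $\Ycal$.

\subsection{Tropical diagrams}
A \emph{tropical diagram} is represented by a quasi-linear sequence of
diagrams $(\Xcal(n))$, see~\cite{MP-tropical}. The distance $\aikd$
between two sequences is $\lim\frac1n\ikd(\Xcal(n),\Ycal(n))$, and
sequences at distance zero are identified. The resulting metric space is
$\prob[\Gbf]$, and we denote its points by $x,y,z$.

We write $[\Xcal]$ for the class of the sequence $(\Xcal^n)$, so that
$\aikd([\Xcal],[\Ycal])\le\ikd(\Xcal,\Ycal)$. The only sequences that we
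handle explicitly are
\begin{equation}\label{eq:representative}
  \Kcal(n)=\bigotimes_t\Kcal_t^{\lfloor\lambda_tn\rfloor},
  \qquad\text{which represents}\qquad \sum_t\lambda_t[\Kcal_t].
\end{equation}
Here the sum is finite and $\lambda_t\ge0$.

\begin{theorem}[\cite{MP-tropical}]\label{t:cone}
  For every indexing category $\Gbf$ the following hold.
  \begin{enumerate}
  \item[(i)] The space $\prob[\Gbf]$ embeds linearly and isometrically
    as a closed convex cone in a Banach space.
  \item[(ii)] The classes $[\Xcal]$ are dense in $\prob[\Gbf]$.
  \item[(iii)] The map $[\Xcal]\mapsto(H(X_i))_{i}$ extends to a linear
    $1$-Lipschitz map $\ent_*:\prob[\Gbf]\to\ell^1(\Gbf)$.
  \item[(iv)] If $\Gbf$ is a chain, then $\ent_*$ is injective.
  \end{enumerate}
\end{theorem}

The joint entropy $H(X_{\Ibf})$ is additive under tensor products and
$1$-Lipschitz with respect to $\ikd$. Hence any linear combination of
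joint entropies extends to a linear Lipschitz functional on
$\prob[\Gbf]$.

\subsection{Conditioning}
Let $W$ be a function of the initial variable of $\Xcal$. For an atom $w$
of $W$, the diagram $\Xcal|w$ is $\Xcal$ with the distribution
conditioned on $W=w$. Put
\[
  [\Xcal|W]:=\sum_wP(w)\,[\Xcal|w].
\]

\begin{theorem}[\cite{MP-conditioning}]\label{t:lipschitz}
  For every $i\in\Gbf$ the assignment $[\Xcal]\mapsto[\Xcal|X_i]$
  extends to a linear $(2g+1)$-Lipschitz map
  $\Pi_i:\prob[\Gbf]\to\prob[\Gbf]$.
\end{theorem}

We fix an object $\iota$ and write $\Pi:=\Pi_\iota$, $U:=X_\iota$ and
$V:=Y_\iota$. The map $\Pi$ fixes $[\Xcal]$ whenever $U$ is trivial, so
$\Pi^2=\Pi$ by density. Its image is therefore a closed subcone, which we
denote by $\prob[\Gbf|\iota]$. Topological statements about images under
$\Pi$ always refer to this complete metric space.

\subsection{Homogeneous diagrams}
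A diagram is \emph{homogeneous} if its automorphisms act transitively on
the atoms of the initial variable. In that case the distribution of any
tuple $X_{\Ibf}$, given an atom of another tuple, is uniform on a set
whose size does not depend on the atom. By the Asymptotic Equipartition
Property~\cite{MP-asymptotic}, for every $\Xcal$ there are homogeneous
diagrams $\Hcal_n$ with $\ikd(\Xcal^n,\Hcal_n)=o(n)$.

The diagrams $\Hcal_n|u$, where $u$ is an atom of the variable at
$\iota$, are homogeneous and isomorphic to each other. Thus
$\Pi[\Xcal]=\lim\frac1n[\Hcal_n|u]$, and by density every
$z\in\prob[\Gbf|\iota]$ can be written as
\begin{equation}\label{eq:homogeneous}
  z=\lim_{n\to\infty}\frac1{m_n}[\Kcal_n],
\end{equation}
where the integers $m_n$ tend to infinity and the diagrams $\Kcal_n$ are
homogeneous and trivial at $\iota$.

\subsection{Copies and channels}
\subsubsection{Copies}
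To take $k$ \emph{copies over $T$} of a collection of random variables
means to sample $T$ once, and then to sample the collection $k$ times,
independently, from its conditional distribution given $T$. We mark
copies by superscripts. Each copy has the original joint distribution
with $T$.

\subsubsection{Fresh outputs}
Let $Q(b|a)$ be a channel between finite alphabets, and let $\bar A$ be a
random input word of length $n$. A word $\tilde B$ is a \emph{fresh
output of $\bar A$ relative to $Z$} if its distribution given
$(\bar A,Z)$ is $Q^{\otimes n}(\cdot|\bar A)$. With $h$ the binary
entropy function, put
\[
  \omega_r(\gamma):=2h\big(\sqrt{\gamma/2}\big)+2\sqrt{\gamma/2}\,\ln r,
  \qquad 0\le\gamma\le\tfrac12 .
\]
This tends to zero with $\gamma$. The next lemma is a standard
consequence of Marton's inequality.

\begin{lemma}\label{l:fresh}
  Let $Q$ have $r$ output letters. Suppose that the distribution of
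  $\bar B$ given $\bar A$ is $Q^{\otimes n}(\cdot|\bar A)$, and that
  $I(\bar B:Z|\bar A)\le\gamma n$ with $\gamma\le\frac12$. Then, on an
  extension of the probability space, there is a fresh output $\tilde B$
  of $\bar A$ relative to $Z$ with
  $d(\bar B,\tilde B)\le\omega_r(\gamma)\,n$.
\end{lemma}
\begin{proof}
Marton's inequality~\cite{Marton} states that a distribution $\nu$ and a
product distribution $\mu$ on words of length $n$ have a coupling with
expected Hamming distance at most $\sqrt{nD(\nu\|\mu)/2}$. For every atom
of $(\bar A,Z)$, apply it to the conditional distribution of $\bar B$ and
to $Q^{\otimes n}(\cdot|\bar A)$. The mean of the divergences is
$I(\bar B:Z|\bar A)$. By Jensen's inequality the expected fraction of
letters in which $\bar B$ and $\tilde B$ differ is at most
$\sqrt{\gamma/2}$. Fano's inequality for each letter and the concavity of
$h$ give the bound.
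\end{proof}

\section{Lifting of Conditioned Diagrams}\label{s:lifting}
\subsection{Motivation}
A \emph{lift} of $z\in\prob[\Gbf|\iota]$ is a tropical diagram $y$ with
$\Pi y=z$. The map $\Pi$ is \emph{open at $x$} if it takes every
neighbourhood of $x$ onto a neighbourhood of $\Pi x$.

In the ambient Banach space there is an obvious candidate for a lift of
$z$ near $x$, namely $x+z-\Pi x$. It lies in the cone whenever $x-\Pi x$
does, so $\Pi$ is open at such points $x$. The difficulty at other points
comes from the variables that do not determine $U$. A modification of
$\Xcal^n|\bar u$ may treat such a variable in a way that depends on
$\bar u$, and the modifications for different $\bar u$ need not fit
together.

\subsection{The dichotomy}
A pair of objects $(p,q)$ is \emph{exposed} if $p$ is incomparable with
both $q$ and $\iota$, and $q\not\le\iota$. Chains and $\Lbf_2$ have no
exposed pairs. In $\Lbf_n$ with $n\ge3$ and $\iota=\{n\}$, the pair
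$(\{1\},\{2\})$ is exposed.

\begin{theorem}\label{t:main}
  Let $\Gbf$ be an indexing category with $g$ objects and let
  $\iota\in\Gbf$.
  \begin{enumerate}
  \item[(i)] Suppose there is no exposed pair. Then for every
    $x\in\prob[\Gbf]$ and $z\in\prob[\Gbf|\iota]$ there is a lift $y$ of
    $z$ with
    \[
      \aikd(x,y)\le(4g+2)\cdot\aikd(\Pi x,z).
    \]
  \item[(ii)] Suppose there is an exposed pair. Then there is an open
    dense set $O\subset\prob[\Gbf]$ such that $\Pi(O)$ is meagre in
    $\prob[\Gbf|\iota]$. Every point of $O$ has a neighbourhood with
    nowhere dense image. In particular, $\Pi$ is not open at any point
    of $O$.
  \end{enumerate}
\end{theorem}

By Baire's theorem, in the second case a generic point of
$\prob[\Gbf|\iota]$ has all its lifts in the nowhere dense complement of
$O$. The two parts are proved in Sections~\ref{s:positive}
and~\ref{s:negative}.

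\subsection{Conditional couplings}
Both parts rely on a translation of distances between conditioned
diagrams into statements about random variables. The comparison of
empirical frequencies in the proof follows~\cite{MP-conditioning}.

\begin{lemma}\label{l:coupling}
  Let $W$ be a function of the initial variable of $\Xcal$.
  \begin{enumerate}
  \item[(i)] If $\Kcal$ is coupled with $\Xcal$ and is independent of
    $W$, then
    \[
      \aikd([\Xcal|W],[\Kcal])\le\sum_id(X_i,K_i|W).
    \]
  \item[(ii)] Let $\Kcal(n)$ be a sequence of the
    form~\eqref{eq:representative}, representing $z$. Then $\Kcal(n)$ can
    be coupled with $\Xcal^n$ so that it is independent of $W^n$ and
    \[
      \sum_id\big(X_i^n,K(n)_i\,\big|\,W^n\big)
      \le n\cdot\aikd([\Xcal|W],z)+o(n).
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
(i) Conditioning on $W=w$ gives a coupling of $\Xcal|w$ with $\Kcal$.
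Average over $w$ and use the convexity of the norm.

(ii) If the letter $w$ occurs $n_w$ times in the word $\bar w$, then
$\Xcal^n|\bar w$ is isomorphic to $\bigotimes_w(\Xcal|w)^{n_w}$. Its
$\ikd$-distance to $\bigotimes_w(\Xcal|w)^{\lfloor nP(w)\rfloor}$ is at
most a constant times $\sum_w|n_w-\lfloor nP(w)\rfloor|$, and this sum
has mean $O(\sqrt n)$. The latter product is at distance
$n\,\aikd([\Xcal|W],z)+o(n)$ from $\Kcal(n)$. Now choose, for every
$\bar w$, an optimal coupling of $\Xcal^n|\bar w$ with $\Kcal(n)$. The
distribution of $\Kcal(n)$ is the same for all $\bar w$, so it is
independent of $W^n$.
\end{proof}

\subsection{Lipschitz lifting}\label{s:positive}
\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
As there is no exposed pair, the objects incomparable with $\iota$ form a
chain $p_1<\dots<p_s$, possibly empty. Each $p_t$ is comparable with
every $i>\iota$, and then $p_t<i$, since otherwise $p_t>\iota$. For
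uniformity of notation set $p_0:=\iota$, and write $\Pi':=\Pi_{p_s}$.

\emph{Splitting.}
Given a diagram $\Xcal$, put $\Omega:=(U,X_{p_s})$. If $i>\iota$, then
$\Omega$ is a function of $X_i$. For all other $i$ the variable $X_i$ is
a function of $\Omega$. Let $\Xcal^\flat$ be the diagram obtained by
replacing $X_i$ with $\Omega$ for all $i>\iota$. We claim that
\begin{equation}\label{eq:split}
  [\Xcal]=[\Xcal^\flat]+[\Xcal|\Omega]=[\Xcal^\flat]+\Pi'\Pi[\Xcal].
\end{equation}
The second equality holds by definition. For the first, apply
Lemma~\ref{l:coupling}(ii) with $W=\Omega$ to the sequence $\Kcal(n)$
representing $[\Xcal|\Omega]$. The diagram $\Kcal(n)$ is independent of
$\Omega^n$, hence of $(\Xcal^\flat)^n$, so we get a coupling of
$(\Xcal^\flat)^n\otimes\Kcal(n)$ with $\Xcal^n$. At an object $i>\iota$
its cost is $d(X_i^n,K(n)_i|\Omega^n)=o(n)$. At any other object $K(n)_i$
is trivial and the cost is zero. This proves~\eqref{eq:split}.

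For $1\le t\le s$ let $\Ecal_t$ have one and the same variable of entropy
$1$ at all $i\ge p_t$, and let it be trivial elsewhere. For
$z\in\prob[\Gbf|\iota]$ let $\ell_t(z)\ge0$ be the entropy of $z$ at
$p_t$ minus its entropy at $p_{t-1}$. Each diagram $\Xcal^\flat|u$
consists of a chain, repetitions of its top variable, and trivial
variables. Theorem~\ref{t:cone}(iv) therefore gives
\begin{equation}\label{eq:chain}
  \Pi[\Xcal^\flat]=\sum_t\ell_t(\Pi[\Xcal])\,[\Ecal_t].
\end{equation}
Applying $\Pi$ to~\eqref{eq:split} and using density, we obtain for all
$z\in\prob[\Gbf|\iota]$
\begin{equation}\label{eq:split-z}
  z=\sum_t\ell_t(z)\,[\Ecal_t]+\Pi'z,\qquad \Pi\Pi'z=\Pi'z .
\end{equation}

\emph{Approximate lifts.}
Fix $\Xcal$ and $z$, and put $\varepsilon:=\aikd(\Pi[\Xcal],z)$,
$a_t:=\ell_t(\Pi[\Xcal])$ and $b_t:=\ell_t(z)$. By
Theorem~\ref{t:cone}(iii) we have $\sum_t|a_t-b_t|\le2\varepsilon$. Let
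\[
  \Mcal:=\bigotimes_t\Ecal_t^{\lfloor n\min(a_t,b_t)\rfloor},
  \qquad
  \Ncal:=\bigotimes_t\Ecal_t^{\lfloor n(a_t-b_t)^+\rfloor}.
\]
By~\eqref{eq:chain} and Lemma~\ref{l:coupling}(ii), we can couple
$\Mcal\otimes\Ncal$ with $(\Xcal^\flat)^n$, independently of $U^n$, so
that
\[
  \sum_id\big((X_i^\flat)^n,(M_i,N_i)\,\big|\,U^n\big)=o(n).
\]
Let $W$ be the initial variable of $\Ncal$. Form a diagram $\Ycal$ from
$(\Xcal^\flat)^n$ by adjoining $W$ to the variables at all $i\ge\iota$.
Then
\[
  \ikd\big(\Ycal,(\Xcal^\flat)^n\big)\le gH(W)\le gn\sum_t(a_t-b_t)^+ .
\]
The diagram $\Mcal$ is independent of $V=(U^n,W)$. Since $W$ determines
every $N_i$, we have $\sum_id(Y_i,M_i|V)=o(n)$. By
Lemma~\ref{l:coupling}(i), $\frac1n\Pi[\Ycal]$ tends to
$\sum_t\min(a_t,b_t)[\Ecal_t]$ as $n\to\infty$. Set
\[
  y:=\frac1n[\Ycal]+\sum_t(b_t-a_t)^+[\Ecal_t]+\Pi'z .
\]
Then $\Pi y\to z$ by~\eqref{eq:split-z}. Comparing
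with~\eqref{eq:split} and using Theorem~\ref{t:lipschitz} for $\Pi'$, we
find
\[
  \aikd([\Xcal],y)\le g\sum_t|a_t-b_t|+(2g+1)\varepsilon
  \le(4g+1)\varepsilon .
\]
By density it follows that for all $x$, $z$ and $\eta>0$ there is $y$
with
\begin{equation}\label{eq:approx-lift}
  \aikd(\Pi y,z)\le\eta,\qquad
  \aikd(x,y)\le(4g+1)\,\aikd(\Pi x,z)+\eta .
\end{equation}

\emph{Exact lifts.}
We finish with the usual iteration from the proof of the open mapping
theorem. We may assume that $\varepsilon:=\aikd(\Pi x,z)>0$. Put $y_0:=x$
and obtain $y_j$ from $y_{j-1}$ by~\eqref{eq:approx-lift} with
$\eta_j:=2^{-j}\varepsilon/(4g+2)$. Then
\[
  \sum_{j\ge1}\aikd(y_{j-1},y_j)
  \le(4g+1)\varepsilon+(4g+2)\sum_{j\ge1}\eta_j=(4g+2)\varepsilon .
\]
The sequence converges by completeness, and its limit is the required
lift.
\end{proof}

\subsection{Failure of openness}\label{s:negative}
Fix an exposed pair $(p,q)$ and put $\Jbf:=\{i:i<p\}\cup\{\iota\}$. For a
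diagram $\Xcal$ write
\[
  A:=X_p,\qquad B:=X_q,\qquad C:=X_{\Jbf}.
\]
We call $\Xcal$ \emph{non-degenerate} if
\begin{enumerate}
\item[(N1)] different atoms of $A$ give different conditional
  distributions of $C$;
\item[(N2)] $P(a,b,c)>0$ whenever $P(a,c)>0$ and $P(b,c)>0$;
\item[(N3)] $I(A:B|C)>0$.
\end{enumerate}

\begin{proposition}\label{p:nowhere}
  If $\Xcal$ is non-degenerate, then the image under $\Pi$ of some open
  ball around $[\Xcal]$ is nowhere dense in $\prob[\Gbf|\iota]$.
\end{proposition}

For triples of random variables, the points without nearby lifts can be
taken to be multiples of minimal diagrams.

\begin{corollary}\label{c:triples}
  Let $\Gbf=\Lbf_3$ and $\iota=\{3\}$. Let $(A,B,U)$ have a strictly
  positive distribution on a product of finite sets. Suppose that
  $I(A:B|U)>0$ and that different atoms of $A$ give different
  conditional distributions of $U$. Put $x:=[\langle A,B,U\rangle]$.
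  Then there are $\delta>0$, pairs of random variables $(A_n,B_n)$ and
  numbers $\lambda_n>0$ such that
  \[
    z_n:=\lambda_n[\langle A_n,B_n,\bullet\rangle]\longrightarrow\Pi x,
  \]
  while every lift of every $z_n$ is at distance at least $\delta$
  from~$x$.
\end{corollary}

The proofs use the following quantity. For a diagram $\Scal$ that is
trivial at $\iota$, take $k$ copies of $S_q$ over $S_p$ and put
\[
  \rho_k(\Scal):=H\big(S_p\,\big|\,S_{\Jbf},S_q^1,\dots,S_q^k\big).
\]
We need three lemmas. The first shows that $\rho_k$ can be made
negligible by a small perturbation. The other two show that a conditioned
diagram with negligible $\rho_k$ has no lift near a non-degenerate
diagram. Define
\[
  \alpha(\Kcal):=H(K_p|K_{\Jbf}),\qquad
  \beta(\Kcal):=I(K_p:K_q|K_{\Jbf}),
\]
and extend $\alpha$ and $\beta$ to continuous linear functionals on
$\prob[\Gbf]$.

\begin{lemma}\label{l:scramble}
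  Let $\Kcal$ be homogeneous and trivial at $\iota$, and suppose that
  $k\beta(\Kcal)\ge\alpha(\Kcal)$. For every integer $L\ge1$ there is a
  diagram $\Scal$, trivial at $\iota$, with
  \[
    \ikd(\Scal,\Kcal)\le2g\ln L,\qquad
    \rho_k(\Scal)\le\ln2+\frac{k^2}{L}\,\alpha(\Kcal).
  \]
\end{lemma}
\begin{proof}
Write $\alpha$ and $\beta$ for the values at $\Kcal$. Since $K_\iota$ is
trivial, $K_{\Jbf}$ is a function of $K_p$. By homogeneity $K_p$ is
uniform, each fibre of this function has $e^\alpha$ atoms, and each atom
of $(K_{\Jbf},K_q)$ is compatible with $e^{\alpha-\beta}$ atoms of $K_p$.

Let $\pi_1,\dots,\pi_L$ be permutations of the atoms of $K_p$ that
preserve every fibre. Let $E$ be uniform on $\{1,\dots,L\}$ and
independent of $\Kcal$. Define
\[
  S_i:=
  \begin{cases}
    \pi_E(K_p)&\text{if }i=p,\\
    K_i&\text{if }i<p\text{ or }i\le\iota,\\
    (E,K_i)&\text{otherwise.}
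  \end{cases}
\]
This is a $\Gbf$-diagram. Indeed, $S_p$ determines $K_i$ for $i<p$
because the fibres are preserved; the objects in the second line are
closed under taking descendants; and a variable in the third line
determines $S_j$ for all $j\le i$. Given $E$, the variables $S_i$ and
$K_i$ determine each other, so $\ikd(\Scal,\Kcal)\le2g\ln L$. As the pair
$(p,q)$ is exposed, $S_q=(E,K_q)$.

The variable $S_p$ is uniform and independent of $E$. The copies in the
definition of $\rho_k$ can therefore be generated as follows. Choose an
atom $s$ of $K_p$ and indices $E^1,\dots,E^k$ uniformly and
independently. Put $a^l:=\pi_{E^l}^{-1}(s)$, and independently draw $b^l$
from the distribution of $K_q$ given $K_p=a^l$. Let $\Gamma_l$ be the set
of atoms in the fibre of $s$ that are compatible with $b^l$. The set
\[
  \Gamma:=\bigcap_{l=1}^k\pi_{E^l}(\Gamma_l)
\]
contains $s$, and it is determined by $S_{\Jbf}$ and the copies
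$(E^l,b^l)$. Hence $\rho_k(\Scal)\le\mathbb E\ln|\Gamma|$.

Now choose the permutations uniformly and independently among those that
preserve the fibres. With probability at most $k^2/L$ two of the indices
$E^l$ coincide, and then we use $\ln|\Gamma|\le\alpha$. Otherwise
condition on $s$ and on all $E^l$, $a^l$, $b^l$. The permutations
$\pi_{E^l}$ remain independent, and they are uniform subject to
$\pi_{E^l}(a^l)=s$. Any other atom of the fibre lies in $\Gamma$ with
probability
\[
  \Big(\frac{e^{\alpha-\beta}-1}{e^\alpha-1}\Big)^k\le e^{-k\beta}.
\]
So the conditional mean of $|\Gamma|$ is at most
$1+e^{\alpha-k\beta}\le2$. By Jensen's inequality the stated bound on
$\rho_k(\Scal)$ holds on average over the permutations, and thus for some
choice of them.
\end{proof}

In the next lemma the words $\bar A^l$ are close only in the entropy
distance. They need not agree in any letter.

\begin{lemma}\label{l:rigid}
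  Let $(A,B,C)$ satisfy \textup{(N1)--(N3)} and let $k\ge1$. There are
  $\theta>0$ and $\gamma\in(0,\frac12]$ such that the following holds for
  all $n$. Let $(\bar A^l,\bar C^l)$, $1\le l\le k$, be jointly
  distributed pairs, each distributed as $(A,C)^n$, with
  \[
    d(\bar A^l,\bar A^1)\le\gamma n,\qquad
    d(\bar C^l,\bar C^1)\le\gamma n .
  \]
  Given all these pairs, let $\tilde B^1,\dots,\tilde B^k$ be
  independent, with $\tilde B^l$ distributed as
  $P_{B|A,C}^{\otimes n}(\cdot|\bar A^l,\bar C^l)$. Then
  \[
    H\big(\bar A^1\,\big|\,\bar C^1,\dots,\bar C^k,
      \tilde B^1,\dots,\tilde B^k\big)\ge3\theta n .
  \]
\end{lemma}
\begin{proof}
We first show that $B$ can be simulated from repeated observations of
$C$. More precisely, there are $m$ and a channel $M$ such that, whenever
$P(a,c)>0$,
\begin{equation}\label{eq:simulate}
  P(b|a,c)=\sum_{c_1,\dots,c_m}M(b|c,c_1,\dots,c_m)\prod_{t=1}^mP(c_t|a).
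\end{equation}
Fix $c$ and consider only atoms $a$ and $b$ compatible with it. By (N1)
and the law of large numbers, there is an estimator of $a$ from
$c_1,\dots,c_m$ whose error probability tends to zero for each $a$. Let
$D_m(a,a')$ be the probability that it returns $a'$ when the true atom is
$a$. The stochastic matrices $D_m$ tend to the identity. By (N2) the
stochastic matrix $Q(a,b):=P(b|a,c)$ has positive entries. Thus for large
$m$ the matrix $D_m^{-1}Q$ has positive entries, and its rows sum to one.
The estimator followed by $D_m^{-1}Q$ satisfies~\eqref{eq:simulate}. We
take one $m$ that works for all $c$.

In the rest of the proof, outputs refer to the channel $P_{C|A}$. Given
all pairs $(\bar A^l,\bar C^l)$, draw independent outputs $F^{l,t}$ of
$\bar A^l$, for $1\le l\le k$ and $1\le t\le m$.
By~\eqref{eq:simulate} we may generate $\tilde B^l$ by applying $M$ letter
by letter to $\bar C^l,F^{l,1},\dots,F^{l,m}$. By data processing, the
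entropy in the statement is at least
\begin{equation}\label{eq:observations}
  H\big(\bar A^1\,\big|\,\bar C^1,\dots,\bar C^k,(F^{l,t})_{l,t}\big).
\end{equation}

Next we show that an output of $\bar A^l$ can be exchanged for an output
of $\bar A^1$. Let $Z$ be any random variable, and let $F$ and $F'$ be
fresh outputs of $\bar A^1$ and $\bar A^l$, respectively, each relative
to $(\bar A^1,\bar A^l,Z)$. We claim that
\begin{equation}\label{eq:exchange}
  H(\bar A^1|Z,F')\ge
  H(\bar A^1|Z,F)-\big(\gamma+2\omega_{|C|}(\gamma)\big)n .
\end{equation}
Both entropies are determined by the distribution of
$(\bar A^1,\bar A^l,Z)$, so we are free to choose how $F$ and $F'$ are
coupled. Given $(\bar A^1,\bar A^l,Z)$, draw $(\hat C,\hat C')$ from the
distribution of $(\bar C^1,\bar C^l)$ given $(\bar A^1,\bar A^l)$. Then
$d(\hat C,\hat C')\le\gamma n$, the pair $(\bar A^1,\hat C)$ is
distributed as $(A,C)^n$, and
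\[
  I(\hat C:\bar A^l,Z\,|\,\bar A^1)=I(\hat C:\bar A^l|\bar A^1)
  \le H(\bar A^l|\bar A^1)\le\gamma n .
\]
Lemma~\ref{l:fresh} gives a fresh output $F$ with
$d(F,\hat C)\le\omega_{|C|}(\gamma)n$. In the same way we get $F'$ with
$d(F',\hat C')\le\omega_{|C|}(\gamma)n$. The triangle inequality bounds
$d(F,F')$, and~\eqref{eq:replace} gives~\eqref{eq:exchange}.

We use~\eqref{eq:exchange} to replace the words $F^{l,t}$
in~\eqref{eq:observations}, one at a time, by fresh outputs of
$\bar A^1$. At each step $Z$ consists of all the other words in the
condition. Afterwards we remove $\bar C^2,\dots,\bar C^k$ from the
condition, which increases the entropy by at most $k\gamma n$. It follows
that~\eqref{eq:observations} is at least
\[
  n\Big(H(A|C_0,\dots,C_{km})
  -km\big(\gamma+2\omega_{|C|}(\gamma)\big)-k\gamma\Big),
\]
where $C_0,\dots,C_{km}$ are copies of $C$ over $A$.

By (N3) some atom $c$ is compatible with two atoms of $A$. Both remain
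possible on the event $C_0=\dots=C_{km}=c$, which has positive
probability. Hence $\theta:=\frac14H(A|C_0,\dots,C_{km})$ is positive. It
remains to choose $\gamma$ so small that the subtracted terms add up to
at most $\theta$.
\end{proof}

\begin{lemma}\label{l:obstruction}
  Let $\Xcal$ be non-degenerate and let $k\ge1$. There are $\theta>0$ and
  $\delta>0$ with the following property. If $\Scal$ is trivial at
  $\iota$, $\lambda>0$ and $\lambda\rho_k(\Scal)\le\theta$, then
  $\lambda[\Scal]$ is not in the closure of
  $\{\Pi y:\aikd(y,[\Xcal])<\delta\}$.
\end{lemma}
\begin{proof}
Take $\theta$ and $\gamma$ from Lemma~\ref{l:rigid}, and choose
$\delta\in(0,\gamma/2]$ with
\[
  (k+2)\delta+k\,\omega_{|B|}(2\delta)\le\theta .
\]
These constants depend only on $\Xcal$ and $k$. Suppose that
$\lambda[\Scal]$ satisfies the assumptions and lies in the closure.
Choose a positive $\eta\le\min(\delta,\lambda/4)$ so small that, with
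$\omega':=\omega_{|S_q|}(2\eta/\lambda)$,
\[
  (k+2)\eta+k\lambda\omega'<\theta .
\]
By density and the continuity of $\Pi$, there is a diagram $\Ycal$ with
$\aikd([\Ycal],[\Xcal])<\delta$ and
$\aikd([\Ycal|V],\lambda[\Scal])<\eta$.

Let $n$ be large and put $N:=\lfloor\lambda n\rfloor\ge\lambda n/2$. We
mark the variables of $\Xcal^n$, $\Ycal^n$ and $\Scal^N$ by bars. Couple
$\Xcal^n$ optimally with $\Ycal^n$, couple $\Scal^N$ with $\Ycal^n$ by
Lemma~\ref{l:coupling}(ii), and glue the two couplings along $\Ycal^n$.
Then $\Scal^N$ is independent of $\bar V$, and
\begin{equation}\label{eq:close}
  \sum_id(\bar X_i,\bar Y_i)\le\delta n,\qquad
  \sum_id(\bar Y_i,\bar S_i|\bar V)\le\eta n .
\end{equation}

Put $T:=(\bar Y_p,\bar V,\bar S_p)$. This variable determines
$\bar Y_{\Jbf}$ and $\bar S_{\Jbf}$. By independence
and~\eqref{eq:close},
\begin{align*}
  I(\bar S_q:T|\bar S_p)
  &=I(\bar S_q:\bar Y_p|\bar S_p,\bar V)
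   \le H(\bar Y_p|\bar S_p,\bar V)\le(2\eta/\lambda)N,\\
  I(\bar B:T|\bar A,\bar C)
  &\le H(\bar Y_p|\bar A)+H(\bar V|\bar U)+H(\bar S_p|\bar Y_p,\bar V)
   \le2\delta n .
\end{align*}
We apply Lemma~\ref{l:fresh} to the channels $P_{S_q|S_p}$ and
$P_{B|A,C}$. It gives a fresh output $\tilde S$ of $\bar S_p$ and a fresh
output $\tilde B$ of $(\bar A,\bar C)$, both relative to $T$, with
\[
  d(\tilde S,\bar S_q)\le\omega'\lambda n,\qquad
  d(\tilde B,\bar B)\le\omega_{|B|}(2\delta)\,n .
\]
Now take $k$ copies over $T$ of all the variables constructed so far. We
estimate in two ways the entropy
\[
  R:=H\big(\bar Y_p\,\big|\,\bar Y_{\Jbf},\bar Y_q^1,\dots,\bar Y_q^k\big).
\]

Given $\bar S_p$, the words $\tilde S^1,\dots,\tilde S^k$ are independent
outputs of the product channel. Therefore
\[
  H\big(\bar S_p\,\big|\,\bar S_{\Jbf},\tilde S^1,\dots,\tilde S^k\big)
  =N\rho_k(\Scal)\le\theta n .
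\]
Since $\bar V$ is a part of $\bar Y_{\Jbf}$,
inequalities~\eqref{eq:replace} and~\eqref{eq:close} give
\begin{align*}
  R&\le\theta n+H(\bar Y_p|\bar S_p,\bar V)
     +H(\bar S_{\Jbf}|\bar Y_{\Jbf})+kH(\tilde S|\bar Y_q,\bar V)\\
   &\le\big(\theta+(k+2)\eta+k\lambda\omega'\big)n<2\theta n .
\end{align*}

On the other hand, every $\bar A^l$ is within $\delta n$ of the same
variable $\bar Y_p$, and every $\bar C^l$ is within $\delta n$ of the same
variable $\bar Y_{\Jbf}$. Given $T$ and all pairs $(\bar A^l,\bar C^l)$,
the words $\tilde B^l$ are independent outputs of the respective pairs.
Their conditional distribution does not depend on $T$, so the same is
true given the pairs alone. As $2\delta\le\gamma$, Lemma~\ref{l:rigid}
applies. Together with~\eqref{eq:replace} it gives
\begin{align*}
  3\theta n
  &\le R+H(\bar A|\bar Y_p)+H(\bar Y_{\Jbf}|\bar C)
     +kH(\bar Y_q|\tilde B)\\
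  &\le R+\big((k+2)\delta+k\,\omega_{|B|}(2\delta)\big)n
   \le R+\theta n .
\end{align*}
This contradicts $R<2\theta n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nowhere}]
Since $U$ is a part of $C$, the values of $\alpha$ and $\beta$ at
$\Pi[\Xcal]$ are $H(A|C)$ and $I(A:B|C)$. By (N3) we can fix $k$ such that
$\Pi[\Xcal]$ belongs to the open set
\[
  \Sigma:=\{z\in\prob[\Gbf|\iota]:k\beta(z)>\alpha(z)\}.
\]
Take $\theta$ and $\delta$ from Lemma~\ref{l:obstruction}. Let $\Theta$ be
the image under $\Pi$ of the open $\delta$-ball around $[\Xcal]$. After
decreasing $\delta$ we may assume that $\Theta\subset\Sigma$.

Let $z\in\Sigma$ and write it as in~\eqref{eq:homogeneous}. For large $n$
we have $k\beta(\Kcal_n)>\alpha(\Kcal_n)$. Lemma~\ref{l:scramble} with
$L=m_n$ then gives diagrams $\Scal_n$, trivial at $\iota$. Since
$\alpha(\Kcal_n)/m_n$ is bounded and $(\ln m_n)/m_n\to0$, they satisfy
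\begin{equation}\label{eq:scrambled}
  \frac1{m_n}[\Scal_n]\to z,\qquad \frac1{m_n}\rho_k(\Scal_n)\to0 .
\end{equation}
By Lemma~\ref{l:obstruction}, these points eventually lie outside the
closure of $\Theta$. So no point of $\Sigma$ is interior to that closure.
A non-empty interior would meet $\Theta\subset\Sigma$, hence the interior
is empty.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:triples}]
Take $p=\{1\}$ and $q=\{2\}$. Then $C=U$ and $\langle A,B,U\rangle$ is
non-degenerate. Consider the sequence~\eqref{eq:scrambled} for $z=\Pi x$.
The operation
$\Ycal\mapsto\langle Y_{\{1\}},Y_{\{2\}},Y_{\{3\}}\rangle$ commutes with
tensor products and increases $\ikd$ by a factor of at most $4$. It thus
induces a linear Lipschitz map of $\prob[\Lbf_3]$, and this map fixes
$\Pi x$. The operation does not change $\rho_k$. Applying it to
$\Scal_n$, we preserve~\eqref{eq:scrambled} and obtain diagrams of the
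form $\langle A_n,B_n,\bullet\rangle$. After discarding finitely many
terms, the claim follows from Lemma~\ref{l:obstruction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
We show that non-degenerate diagrams with rational probabilities are
dense in $\prob[\Gbf]$. By Theorem~\ref{t:cone}(ii) it is enough to
approximate a given diagram $\Xcal$.

Choose finite sets $\Xi_i$ with at least two elements, containing the
atoms of $X_i$. For a distribution $\pi$ of $(\xi_i)$ on $\prod_i\Xi_i$,
let $\Xcal^\pi$ be the diagram with variables $(\xi_j)_{j\le i}$. If
$\pi_0$ is the distribution of $(X_i)_i$, then $\Xcal^{\pi_0}$ is
isomorphic to $\Xcal$. A maximal coupling and Fano's inequality show that
$\ikd(\Xcal^\pi,\Xcal)\to0$ as $\pi\to\pi_0$.

Let $\pi$ be strictly positive. In $\Xcal^\pi$ the variable $C$ consists
of the coordinates $\xi_j$ with $j<p$ or $j\le\iota$. Because
$p\not\le q$, every coordinate shared by $A$ and $B$ occurs in $C$, and
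this gives (N2). The coordinate $\xi_\iota$ does not occur in $A$, so its
conditional distribution given $A$ can be prescribed freely. Hence (N1)
fails only on a proper algebraic subset of the simplex. The coordinates
$\xi_p$ and $\xi_q$ are distinct and do not occur in $C$, so the same is
true of (N3). Strictly positive rational points outside these subsets are
dense in the simplex, which proves the claim.

Up to isomorphism there are countably many diagrams with rational
probabilities. Around each non-degenerate one take the ball given by
Proposition~\ref{p:nowhere}, and let $O$ be the union of these balls. It
is open and dense, and $\Pi(O)$ is a countable union of nowhere dense
sets.
\end{proof}

\subsection{A discontinuous optimization problem}
Let $\Gbf=\Lbf_4$ and $\iota=\{4\}$, and write $Y_j$ for $Y_{\{j\}}$. The
expression
\[
  \Psi:=I(Y_1:Y_3)+2H(Y_2|Y_1)+2H(Y_2|Y_3)
\]
defines a linear Lipschitz functional on $\prob[\Lbf_4]$. On minimal
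diagrams it is a linear function of $\ent_*$. For
$z\in\prob[\Lbf_4|\iota]$ consider
\[
  \Phi(z):=\inf\{\Psi(y):\Pi y=z\}.
\]
If $\Pi$ were open, then $\Phi$ would be upper semicontinuous.

Let $w$ and $r$ be independent fair bits, and put
\[
  z:=\big[\langle(w,r),\,w,\,(w,r),\,\bullet\rangle\big].
\]
For $m\ge1$ let $a_0$ and $a_1$ be uniform in the field with $2^m$
elements, let $E$ be uniform in a fixed $m$-element subset of this field,
and let all three be independent. Put
\[
  \Scal_m:=\langle(a_0,a_1),\,(E,a_0+Ea_1),\,(a_0,a_1),\,\bullet\rangle,
  \qquad z_m:=\frac1m[\Scal_m].
\]
The first two variables of $\Scal_m$ are a line and a point on it, with
few possible abscissas. This is a variant of the string oblivious transfer
correlation, cf.~\cite{PP}.

\begin{theorem}\label{t:jump}
  We have $z_m\to z$, whereas
  \[
    \Phi(z)=\ln2\qquad\text{and}\qquad\lim_{m\to\infty}\Phi(z_m)=2\ln2 .
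  \]
\end{theorem}
\begin{proof}
The variables $w':=a_0+Ea_1$ and $r':=a_1$ are uniform and independent,
so $\langle(w',r'),w',(w',r'),\bullet\rangle$ represents $mz$. Given $E$,
each of its $15$ variables and the corresponding variable of $\Scal_m$
determine each other. Hence $\aikd(z_m,z)\le30(\ln m)/m$.

Any random variables satisfy the Shannon inequality
\begin{equation}\label{eq:shannon}
  H(D)\le I(Y_1:Y_3)+H(D|Y_1)+H(D|Y_3).
\end{equation}
Taking $D=Y_2$ gives $\Psi\ge H(Y_2|V)$. By density this inequality holds
for tropical diagrams, so $\Phi(z)\ge\ln2$. If $u$ is a third independent
fair bit, then
\[
  \big[\langle(w,r),\,w,\,(w,r\oplus u),\,u\rangle\big]
\]
is a lift of $z$ with $\Psi=\ln2$. Thus $\Phi(z)=\ln2$. Since $z_m$ is a
lift of itself, we also have $\Phi(z_m)\le2\ln2+4(\ln m)/m$.

It remains to show that $\Phi(z_m)\ge(2-\frac1m)\ln2$. Fix $m$, write
$\Scal:=\Scal_m$, and let $y$ be a lift of $z_m$. For a small $\eta>0$
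choose a diagram $\Ycal$ with $\Psi([\Ycal])\le\Psi(y)+\eta$ and
$\aikd([\Ycal|V],z_m)<\eta$. Let $n$ be large and put
$N:=\lfloor n/m\rfloor$. By Lemma~\ref{l:coupling}(ii) we can couple
$\Scal^N$ with $\Ycal^n$, independently of $\bar V$, so that
$\sum_id(\bar Y_i,\bar S_i|\bar V)\le\eta n$.

Put $T:=(\bar Y_1,\bar Y_3,\bar V,\bar S_1)$. As $\bar S_3=\bar S_1$,
\[
  I(\bar S_2:T|\bar S_1)\le H(\bar Y_1,\bar Y_3|\bar S_1,\bar V)
  \le\eta n\le2m\eta N .
\]
Lemma~\ref{l:fresh}, for the channel $P_{S_2|S_1}$, gives a fresh output
$\tilde S$ of $\bar S_1$ relative to $T$ with
$d(\tilde S,\bar S_2)\le\omega'N$, where
$\omega':=\omega_{|S_2|}(2m\eta)$. Take two copies over $T$ of all the
variables and set $D:=(\bar Y_2^1,\bar Y_2^2)$. By~\eqref{eq:shannon} we
have $H(D)\le n\Psi([\Ycal])$.

Two copies of $S_2$ over $S_1$ determine $S_1$ unless their abscissas
coincide. This happens with probability $1/m$ and leaves entropy $m\ln2$.
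Therefore $H(\bar S_1|\tilde S^1,\tilde S^2)=N\ln2$,
and~\eqref{eq:replace} gives
\begin{align*}
  2mN\ln2=H(\bar S_1|\bar V)
  &\le H(D)+H(\bar S_1|\bar V,D)\\
  &\le n\Psi([\Ycal])+N\ln2+2(\eta n+\omega'N).
\end{align*}
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. We obtain
$\Psi(y)\ge(2-\frac1m)\ln2$, as required.
\end{proof}

The lifts used for the upper bounds are multiples of minimal diagrams, so
the theorem remains true if the infimum is restricted to minimal tropical
diagrams. The constraint in $\Phi$ prescribes the whole conditioned
diagram. We do not know whether such a jump can occur when only the
entropies of the conditioned diagram are prescribed.

\end{document}
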